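\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,algorithm,algorithmic}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\SFMD}{{\rm SFM\textbf{D}}}

\title{Near-Optimal Decomposable Submodular Function Minimization without Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sums of $r$ submodular functions on $n$ elements, each available only through an oracle that minimizes it after a modular perturbation. Dual decomposition minimizes such a sum at the rate $1/\sqrt T$. Methods based on total variation, constrained or not, reach the rate $1/T$, but $T$ then counts total variation problems, each of which may take of the order of $n$ oracle calls. We show that the fast rate is attainable when $T$ counts the oracle calls themselves. Our deterministic algorithm makes $O(T)$ calls per summand and has error $O(R\log n\log(rnT)/T)$, where $R$ is of the order of the sum of the ranges of the summands. Up to the logarithmic factors this is optimal, even for randomized algorithms with exact total variation oracles. The proof rests on a stable form of the subadditivity of Lov\'asz extensions.
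\end{abstract}

\section{Introduction}

Let $V$ be a set of $n\geqslant2$ elements. A function $F:2^V\to\rb$ is submodular if $F(A)+F(B)\geqslant F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. All set functions in this paper vanish at $\varnothing$. In computer vision and machine learning, large instances of submodular function minimization (SFM) often take the form
\begin{equation}
F^*=\min_{A\subseteq V}F(A),\qquad F=\sum_{i=1}^rF_i,\qquad r\geqslant 2,
\label{eq:sfm}
\end{equation}
where each $F_i$ is submodular and has its own solver. The most basic such solver is the \emph{discrete oracle}
\[
\SFMD_i:\quad v\in\rb^n\ \longmapsto\ \text{a minimizer of } A\mapsto F_i(A)-v(A),
\]
where $v(A)=v^\top1_A$. It provides supergradients of the Lagrangian dual of \eq{sfm}, and hence the rate $O(1/\sqrt T)$ after $T$ calls~\cite{komodakis,bach}.

Faster methods use the \emph{total variation (TV) oracle}, which minimizes $f_i(w)+\frac12\|w-v\|_2^2$, where $f_i$ is the Lov\'asz extension of $F_i$. Simulating it by divide-and-conquer takes up to $O(n)$ discrete calls. To reduce this cost, Kumar, Bach and Pock~\cite{kbp} constrain $w$ to a box $[-\varepsilon,\varepsilon]^n$. They show that the accelerated rate $O(1/T)$ is preserved, where $T$ counts constrained TV problems. Their experiments count discrete calls and show clear savings, but their worst-case bound remains $O(n)$ discrete calls per constrained TV problem. This suggests the following question:

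\begin{quote}
Can the rate $1/T$ be achieved, with no polynomial loss in $n$, when $T$ counts the discrete calls? Or does the TV oracle allow a better rate than the discrete oracle?
\end{quote}

\paragraph{Problem setting and approach.}
We assume only the oracles $\SFMD_i$. They may break ties arbitrarily, and they return neither function values nor dual certificates. We also assume that we know a number $R>0$ with
\begin{equation}
R\geqslant\sum_{i=1}^rR_i,\qquad R_i=\max_{s\in B(F_i)}\|s\|_1,
\label{eq:R}
\end{equation}
where $B(F_i)$ is the base polytope. One may take $R=3\sum_i\max_A|F_i(A)|$.

Dual decomposition adjusts the modular terms until the summands select each element about equally often. After $T$ rounds the counts may still differ by about $\sqrt T$, which explains its rate. We allow discrepancies of this size, but control how they vary across elements. If the answers of a summand have separated two elements $\rho$ times, we make their discrepancies differ by at most about $\sqrt\rho$. We then show that, for submodular functions, such discrepancies have only a polylogarithmic cost.

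\paragraph{Related work.}
Algorithms using TV oracles are analyzed in~\cite{jegelka,nishihara,en,env,kbp}. Stobbe and Krause~\cite{stobbe} obtain the rate $1/T$ for special summands that can be smoothed explicitly. The active-set method of~\cite{activeset} uses discrete oracles directly, without such a rate. Combinatorial, flow-based and cutting-plane methods~\cite{env,axiotis,lsw,dong} depend logarithmically on the accuracy, but their oracle complexity is polynomial in $n$ or in the support sizes. They are preferable at very high accuracy. To our knowledge, for general summands, the published bounds on the number of discrete calls for accuracy $\eta$ either grow at least linearly with $n$ or scale as $1/\eta^2$. If one call can minimize a direct sum of minors of $F_i$, as is possible for cuts by deleting edges, then approximate TV needs only logarithmically many calls~\cite{darbon,jegelka}. We do not assume this stronger oracle.

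For general packing and covering problems, $1/\eta^2$ is a lower bound for methods of Dantzig--Wolfe type~\cite{klein}. For matchings, Assadi~\cite{assadi} reaches relative error $\eta$ in $O(\log n/\eta)$ rounds of multiplicative weights on the edges. We also put weights on pairs of elements, although our functions have no underlying graph. Our potential is the second-order potential of online learning~\cite{prod,squint}. Our main inequality is proved by the interpolation behind the Slepian and Sudakov--Fernique inequalities; see~\cite{muller} for supermodular functions of Gaussian vectors and~\cite{npv} for non-Gaussian versions. It was suggested by Razborov's theorem~\cite{razborov} that a non-negative submodular function which is small on a few sets and on their complements is small on their Boolean combinations. Our lower bound follows the hidden-chain technique of~\cite{woodworth,cck}.

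\paragraph{Contributions.}
Our main result is a deterministic algorithm that solves \eq{sfm} to accuracy $\eta$ with $\tilde O(R/\eta)$ discrete calls per summand (Proposition~\ref{prop:main}). Here $\tilde O$ hides factors polylogarithmic in $n$, $r$ and $R/\eta$. The key tool is an inequality for a single Lov\'asz extension (Proposition~\ref{prop:stable}). A randomized variant needs only $\tilde O(rn)$ memory (Proposition~\ref{prop:random}). Finally, $\Omega(rR/\eta)$ calls in total are necessary even with TV oracles (Proposition~\ref{prop:lower}). The two oracles therefore have the same worst-case rate in terms of $R$, up to logarithms.

\section{Review of Submodular Function Minimization}

The facts on submodular functions recalled here can be found in~\cite{bach,fujishige}.

\paragraph{Base polytope and Lov\'asz extension.}
The base polytope $B(F_i)$ consists of the $s\in\rb^n$ with $s(A)\leqslant F_i(A)$ for all $A$, with equality for $A=V$. For any $a\leqslant\min_xw(x)$, the Lov\'asz extension satisfies
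\begin{equation}
f_i(w)=\max_{s\in B(F_i)}w^\top s=aF_i(V)+\int_a^\infty F_i(\{w\geqslant\alpha\})\,d\alpha .
\label{eq:lova}
\end{equation}
By the first expression, $f_i$ is convex, positively homogeneous and $R_i$-Lipschitz for the $\ell_\infty$-norm, and $f_i(w+\alpha1_V)=f_i(w)+\alpha F_i(V)$. By the second, $f_i(1_A)=F_i(A)$, and $f_i$ is submodular on $\rb^n$, that is, $f_i(w\vee w')+f_i(w\wedge w')\leqslant f_i(w)+f_i(w')$. Since $\|s\|_1=2s(\{s>0\})-s(V)$, we have $\max_A|F_i(A)|\leqslant R_i\leqslant3\max_A|F_i(A)|$.

\paragraph{From vectors to sets.}
Let $f=\sum_if_i$ and $w\in[0,1]^n$. For $\alpha$ uniform in $(0,1]$, the set $\{w\geqslant\alpha\}$ has expected value $f(w)$. If $F$ can be evaluated, we may instead round $w$ to multiples of $1/T$ and keep the best of $T$ level sets, which has value at most $f(w)+R/T$. It therefore suffices to minimize $f$ on $[0,1]^n$.

\paragraph{Dual decomposition.}
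Let $\mathcal U$ be the set of $u=(u_1,\dots,u_r)\in(\rb^n)^r$ with $\sum_iu_i=0$, and write $\|u\|_1=\sum_i\|u_i\|_1$. For $u\in\mathcal U$, define
\[
D(u)=\sum_{i=1}^r\min_{A\subseteq V}\big[F_i(A)-u_i(A)\big],\qquad g(u)=F^*-D(u)\geqslant0 .
\]
The function $D$ is concave, and its $i$-th term equals $\min_{w\in[0,1]^n}f_i(w)-u_i^\top w$. Since $\sum_i\max_Au_i(A)=\frac12\|u\|_1$ on $\mathcal U$, we have $|D(u)+\frac12\|u\|_1|\leqslant R$. Together with $F^*\leqslant0$, this gives $g(0)\leqslant R$ and
\begin{equation}
\|u\|_1>4R\ \Rightarrow\ g(u)>g(0),\qquad
\|u\|_1\leqslant4R\ \Rightarrow\ g(u)\leqslant-D(u)\leqslant3R .
\label{eq:reset}
\end{equation}

\section{Fast Submodular Function Minimization with Discrete Oracles}

We first prove an inequality for a single function. We then use it to build a primal candidate from the answers of several oracles, and finally give an algorithm that produces suitable answers. Throughout, $\ell=\ln(2n)\geqslant1$, and a set \emph{separates} two elements if it contains exactly one of them.

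\subsection{Single submodular function}

In this subsection, $F$ is any submodular function with $\|s\|_1\leqslant R$ on $B(F)$. For $G=\sum_{t=1}^m1_{A_t}$, subadditivity gives $f(G)\leqslant\sum_tF(A_t)$. The next result allows a perturbation $z$ of $G$ whose entries can be of order $\sqrt m$, at a cost that does not depend on $m$.

\begin{proposition}
\label{prop:stable}
Let $A_1,\dots,A_m\subseteq V$ and $G=\sum_t1_{A_t}$, and let $\rho(x,y)$ be the number of indices $t$ such that $A_t$ separates $x$ and $y$. If $\lambda>0$ and $z\in\rb^n$ satisfy
\begin{equation}
\big(z(x)-z(y)\big)^2\leqslant\lambda\big(\rho(x,y)+\lambda\big)
\label{eq:holder}
\end{equation}
for all $x,y\in V$, then
\[
\frac{f(G+z)+f(G-z)}2\leqslant\sum_{t=1}^mF(A_t)+5\lambda\ell R .
\]
\end{proposition}

\begin{proof}
We compare a Gaussian perturbation along $z$ with a random non-negative reweighting of the sets $A_t$.

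\emph{Smoothing.} Let $Z$ be a standard Gaussian vector in $\rb^n$, so that $\E\|Z\|_\infty\leqslant\mu:=\sqrt{2\ell}$. Let $\gamma=\frac54\lambda\mu$ and $\varphi(v)=\E f(v+\gamma Z)$. Then
\begin{equation}
f\leqslant\varphi\leqslant f+\gamma\mu R=f+\tfrac52\lambda\ell R .
\label{eq:smooth}
\end{equation}
The function $\varphi$ is smooth with bounded gradient. Its Hessian $H(v)=\gamma^{-1}\E[\nabla f(v+\gamma Z)Z^\top]$ is bounded and has trace at most $\mu R/\gamma$. As $\varphi$ is submodular, $a_{xy}(v):=-H_{xy}(v)\geqslant0$ for $x\neq y$. As $\nabla\varphi(v)^\top1_V=F(V)$ is constant, $H(v)1_V=0$. Thus $H(v)$ is a graph Laplacian: summing over unordered pairs,
\begin{equation}
h^\top H(v)h=\sum_{\{x,y\}}a_{xy}(v)\big(h(x)-h(y)\big)^2,\qquad
\sum_{\{x,y\}}a_{xy}(v)\leqslant\frac{\mu R}{2\gamma}=\frac{2R}{5\lambda}.
\label{eq:laplacian}
\end{equation}

\emph{Interpolation.} Let $\tau=\frac52\lambda$. Take independent variables $\xi\sim\mathcal N(0,\pi/2)$ and $\Gamma_1,\dots,\Gamma_m$, where $\Gamma_t$ has the Gamma distribution with shape $1/\tau$ and scale $\tau$. Then $\E|\xi|=\E\Gamma_t=1$. For smooth $\phi$ with $\phi$ and $\phi'$ bounded, integration by parts gives
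\[
\E[\xi\phi(\xi)]=\tfrac\pi2\E[\phi'(\xi)],\qquad
\E[(\Gamma_t-1)\phi(\Gamma_t)]=\tau\E[\Gamma_t\phi'(\Gamma_t)].
\]
For $\theta\in[0,1]$, let
\[
v_\theta=G+\sqrt\theta\,\xi z+\sqrt{1-\theta}\sum_t(\Gamma_t-1)1_{A_t}.
\]
Let $\rho_\Gamma(x,y)$ be the sum of the $\Gamma_t$ over the indices $t$ such that $A_t$ separates $x$ and $y$. The map $\theta\mapsto\E\varphi(v_\theta)$ is continuous on $[0,1]$. On $(0,1)$, the two identities above and \eq{laplacian} give
\begin{align}
\frac{d}{d\theta}\E\varphi(v_\theta)
&=\frac12\E\Big[\frac\pi2z^\top H(v_\theta)z-\tau\sum_t\Gamma_t1_{A_t}^\top H(v_\theta)1_{A_t}\Big]\nonumber\\
&=\frac12\E\sum_{\{x,y\}}a_{xy}(v_\theta)\Big[\frac\pi2\big(z(x)-z(y)\big)^2-\tau\rho_\Gamma(x,y)\Big].
\label{eq:deriv}
\end{align}

\emph{Bounding the derivative.} Let $\Xi=\max_{x,y}[\rho(x,y)\ln2-\rho_\Gamma(x,y)]$, where $x=y$ is allowed, so that $\Xi\geqslant0$. Since $\E e^{-\Gamma_t/\tau}=2^{-1/\tau}$, we have $\E e^{\Xi/\tau}\leqslant n^2$, and hence $\E\Xi\leqslant2\tau\ln n$. By \eq{holder} and $\frac\pi2\lambda\leqslant\tau\ln2$, every bracket in \eq{deriv} is at most $\frac\pi2\lambda^2+\tau\Xi$. This variable is non-negative, with expectation at most $\frac{25}2\lambda^2\ell$. By \eq{laplacian}, the derivative is thus at most $\frac12\cdot\frac{2R}{5\lambda}\cdot\frac{25}2\lambda^2\ell=\frac52\lambda\ell R$. With \eq{smooth}, we obtain
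\[
\E f(G+\xi z)\leqslant\E f\Big(\sum_t\Gamma_t1_{A_t}\Big)+5\lambda\ell R\leqslant\sum_tF(A_t)+5\lambda\ell R,
\]
where the last step uses subadditivity and $\Gamma_t\geqslant0$. By Jensen's inequality conditional on the sign of $\xi$, the left-hand side is at least $\frac12[f(G+z)+f(G-z)]$.
\end{proof}

\subsection{Sum of submodular functions}

We return to $F=\sum_iF_i$. To handle the constraint $w\in[0,1]^n$, we add an element $\top$ that belongs to every set and an element $\bot$ that belongs to none. We write $\bar V=V\cup\{\top,\bot\}$ and $\bar A=A\cup\{\top\}$.

Given sets $A_{it}\subseteq V$ for $i\in[r]$ and $t\in[m]$, let $G_i=\sum_t1_{\bar A_{it}}\in\rb^{\bar V}$, and let $\rho_i(x,y)$ be the number of indices $t$ such that $\bar A_{it}$ separates $x,y\in\bar V$. We call $p\in\rb^{\bar V}$ a \emph{$\lambda$-consensus} if, for each $i$, the discrepancy $z_i=p-G_i$ satisfies \eq{holder} with $\rho=\rho_i$ for all $x,y\in\bar V$.

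To any $p$ we associate a primal candidate $w(p)\in[0,1]^n$. If $S=p(\top)-p(\bot)$ is positive, its coordinates are the numbers $(p(x)-p(\bot))/S$ clipped to $[0,1]$. Otherwise $w(p)=0$.

\begin{proposition}
\label{prop:consensus}
Let $p$ be a $\lambda$-consensus, let $u\in\mathcal U$ satisfy $\|u\|_1\leqslant4R$, and define
\[
\sigma_t=\sum_{i=1}^r\big[F_i(A_{it})-u_i(A_{it})\big]-D(u)\geqslant0,\qquad\sigma=\frac1m\sum_{t=1}^m\sigma_t .
\]
Then $f(w(p))-D(u)\leqslant4\sigma+32\lambda\ell R/m$.
\end{proposition}

\begin{proof}
By \eq{reset},
\begin{equation}
f(w)-D(u)\leqslant4R\qquad\text{for all }w\in[0,1]^n,
\label{eq:trivial}
\end{equation}
so we may assume $m\geqslant5\lambda$. After adding a constant to $p$, we may also assume $p(\bot)=0$. Then $z_i(\bot)=0$ and $z_i(\top)=S-m$. The pair $(\top,\bot)$ gives $|S-m|\leqslant\sqrt{\lambda(m+\lambda)}\leqslant m/2$. For $x\in V$, the pairs $(x,\bot)$ and $(x,\top)$, with $\sqrt{\lambda(\rho+\lambda)}\leqslant\rho+\lambda$, give
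\[
|z_i(x)|\leqslant G_i(x)+\lambda,\qquad|z_i(x)-S+m|\leqslant m-G_i(x)+\lambda .
\]
From now on we restrict all vectors to $V$. By these bounds, $p=G_i+z_i$ is within $\ell_\infty$-distance $\lambda$ of $[0,S]^n$, and $q_i=G_i-z_i$ is within distance $\lambda$ of $[0,2m-S]^n$. Clipping to these boxes, and using Lipschitz continuity and homogeneity, we get
\begin{align*}
Sf(w(p))&\leqslant\sum_if_i(p)+\lambda R,\\
(2m-S)D(u)&\leqslant\sum_i\big[f_i(q_i)-u_i^\top q_i\big]+\lambda(R+\|u\|_1).
\end{align*}
Since $q_i=2G_i-p$ and $\sum_iu_i=0$, we have $\sum_iu_i^\top q_i=2\sum_{i,t}u_i(A_{it})$. We add the two inequalities and apply Proposition~\ref{prop:stable} to each $F_i$:
\[
Sf(w(p))+(2m-S)D(u)\leqslant2m\big(D(u)+\sigma\big)+10\lambda\ell R+6\lambda R .
\]
Hence $S\,[f(w(p))-D(u)]\leqslant2m\sigma+16\lambda\ell R$, and we conclude with $S\geqslant m/2$.
\end{proof}

If $\sigma$ is small, then $u$ and $w(p)$ are both nearly optimal. The algorithm below builds a consensus while raising the dual value by almost $\sigma$, so it also makes progress when $\sigma$ is large.

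\subsection{Optimization algorithm for all $r$}

Fix an integer $T\geqslant3$, and set
\[
N=n+2,\quad K=\lceil\log_2T\rceil,\quad\mathcal B=\{2^{-1},\dots,2^{-K}\},\quad c=\frac R{rKN^2}.
\]
With $G_i$ and $\rho_i$ computed from the answers received so far, and $z_i=p-G_i$, we define the potential $\Psi=\sum_i\Psi_i$ by
\begin{equation}
\Psi_i(p)=c\sum_{\beta\in\mathcal B}\ \sum_{(x,y)\in\bar V^2}\omega_{i\beta}(x,y)\,e^{\beta(z_i(x)-z_i(y))},\quad
\omega_{i\beta}(x,y)=e^{-\beta^2\rho_i(x,y)} .
\label{eq:potential}
\end{equation}
In each round, Algorithm~\ref{alg:phase} approximately minimizes $\Psi$ in $p$, which needs no oracle call. It then perturbs the dual point by the gradients of the $\Psi_i$.

\begin{algorithm}[htb]
\caption{One phase}
\label{alg:phase}
\begin{algorithmic}[1]
\STATE {\bf Input:} $u\in\mathcal U$ and a number of rounds $m\leqslant T$.
\STATE If $\|u\|_1>4R$, set $u=0$. Set $p=0$, and $G_i=0$, $\rho_i=0$ for all $i$.\label{line:reset}
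\FOR{$t=1,\dots,m$}
\STATE While $\|\nabla\Psi(p)\|_1>R/m$, set $p\leftarrow p-\frac{\|\nabla\Psi(p)\|_1}{2\Psi(p)}\,{\rm sign}(\nabla\Psi(p))$.\label{line:descent}
\STATE For all $i$, let $d_i=\nabla\Psi_i(p)-\frac1r\nabla\Psi(p)$ and $u_i^t=u_i+d_i|_V$.
\STATE For all $i$, let $A_{it}=\SFMD_i(u_i^t)$, and update $G_i$ and $\rho_i$.\label{line:oracle}
\ENDFOR
\STATE {\bf Output:} $w=w(p)$ and $u^+=\frac1m\sum_tu^t$.
\end{algorithmic}
\end{algorithm}

Since $\sum_id_i=0$, the points $u^t$ and $u^+$ belong to $\mathcal U$. The \emph{full algorithm} runs phases $k=0,\dots,k^*$ of lengths $m_k=\lceil(6/5)^k\rceil$, where $k^*$ is the largest integer with $(6/5)^{k^*}\leqslant T$. The first phase starts from $u=0$, and each later phase starts from the previous $u^+$. The output is that of the last phase.

\subsection{A variant with nearly linear memory}
\label{sec:random}

The potential in \eq{potential} has quadratically many terms. We can avoid storing them by bit sampling~\cite{indyk}. Let $Q=\lceil5\ln(rNT)\rceil$. For each $i$ and $\beta$, we keep $Q$ partitions of $\bar V$, each consisting of a single cell at the start of a phase. After $A_{it}$ is received, each of them is refined by $\bar A_{it}$, independently with probability $1-e^{-\beta^2}$.

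The \emph{randomized variant} takes for $\omega_{i\beta}(x,y)$ the fraction of these partitions in which $x$ and $y$ share a cell. A cell $U$ then contributes
\[
\frac cQ\Big(\sum_{x\in U}e^{\beta z_i(x)}\Big)\Big(\sum_{y\in U}e^{-\beta z_i(y)}\Big)
\]
to $\Psi_i$. All the $\Psi_i$ and their gradients can thus be computed with $O(rKQN)$ operations and memory.

\section{Theoretical Analysis}

Let $L=\ln(rNT)$. Operation counts refer to real arithmetic with exponentials.

\begin{proposition}
\label{prop:phase}
With $\lambda=27L$, the output of Algorithm~\ref{alg:phase} satisfies
\begin{equation}
\big[f(w)-F^*\big]+4g(u^+)\leqslant3g(u)+\frac{40\lambda\ell R}m .
\label{eq:phase}
\end{equation}
\end{proposition}

\begin{proof}
By \eq{reset}, line~\ref{line:reset} does not increase $g(u)$. We may therefore assume that $\|u\|_1\leqslant4R$ and $g(u)\leqslant3R$.

\emph{Descent steps.} Since $\beta\leqslant\frac12$, we have $\|\nabla\Psi\|_1\leqslant\Psi$. The step size $\delta=\|\nabla\Psi\|_1/(2\Psi)$ in line~\ref{line:descent} is thus at most $\frac12$, and a step changes each exponent by at most $\delta$. As $e^a\leqslant1+a+a^2$ for $|a|\leqslant1$, the step decreases $\Psi$ by at least
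\begin{equation}
\delta\|\nabla\Psi\|_1-\delta^2\Psi=\frac{\|\nabla\Psi\|_1^2}{4\Psi}\geqslant\frac{R^2}{4m^2\Psi}.
\label{eq:descent}
\end{equation}
In particular, line~\ref{line:descent} terminates.

\emph{Oracle steps.} Line~\ref{line:oracle} multiplies the term $(i,\beta,x,y)$ of $\Psi$ by $e^{-\beta\chi-\beta^2\chi^2}$, where $\chi=1_{\bar A_{it}}(x)-1_{\bar A_{it}}(y)$. This factor is at most $1-\beta\chi$, because $e^{a-a^2}\leqslant1+a$ for $a\geqslant-\frac12$. Using $\|\nabla\Psi(p)\|_1\leqslant R/m$ and $\sum_id_i(\top)=0$, the change in $\Psi$ is at most
\[
-\sum_i\nabla\Psi_i(p)^\top1_{\bar A_{it}}\leqslant-\sum_id_i(A_{it})+\frac Rm .
\]
Since $A_{it}$ minimizes $F_i-u_i^t$, the right-hand side equals
\begin{equation}
D(u^t)-D(u)-\sigma_t+\frac Rm\ \leqslant\ g(u)+\frac Rm,
\label{eq:increment}
\end{equation}
with $\sigma_t$ as in Proposition~\ref{prop:consensus}. Initially $\Psi=R$, so at all times
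\begin{equation}
\Psi\leqslant2R+mg(u)\leqslant5TR .
\label{eq:psibound}
\end{equation}
Summing the left-hand side of \eq{increment} over $t$, and using $\Psi\geqslant0$ and the concavity of $D$, we also get
\begin{equation}
\sigma\leqslant g(u)-g(u^+)+\frac{2R}m .
\label{eq:sigma}
\end{equation}

\emph{Consensus.} At the end of the phase, fix $i,x,y$, and write $\rho=\rho_i(x,y)\leqslant T$ and $\zeta=|z_i(x)-z_i(y)|$. We have $\Psi/c\leqslant5rKN^2T\leqslant e^{3L}$. Each term is at most $\Psi$, so $\zeta\leqslant\beta\rho+3L/\beta$ for all $\beta\in\mathcal B$. The number $\beta^*=\sqrt{3L/(\rho+12L)}$ lies in $[1/T,1/2]$, hence some $\beta\in\mathcal B$ lies in $[\beta^*,2\beta^*]$. This gives $\zeta\leqslant3\sqrt{3L(\rho+12L)}$, so $p$ is a $\lambda$-consensus.

Proposition~\ref{prop:consensus} and \eq{sigma} now give
\[
f(w)-F^*+g(u)\leqslant4g(u)-4g(u^+)+\frac{8R}m+\frac{32\lambda\ell R}m,
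\]
which implies \eq{phase}.
\end{proof}

\begin{proposition}[Main result]
\label{prop:main}
The full algorithm calls each oracle $\SFMD_i$ at most $12T$ times. It returns $w\in[0,1]^n$ and $u^+\in\mathcal U$ with
\[
f(w)-F^*\leqslant f(w)-D(u^+)\leqslant\frac{480\lambda\ell R}T=O\Big(\frac{R\log n\,\log(rnT)}T\Big),
\]
where $\lambda=27L$. Outside the oracles, it performs $\tilde O(rn^2T^2)$ operations.
\end{proposition}

\begin{proof}
The number of rounds is at most $2\sum_{k\leqslant k^*}(6/5)^k\leqslant12T$. Let $g_k$ be the value of $g$ at the input of phase $k$. Then $g_0\leqslant R$, and \eq{phase} gives $g_{k+1}\leqslant\frac34g_k+10\lambda\ell R(5/6)^k$. By induction, $g_k\leqslant120\lambda\ell R(5/6)^k$. For the last phase, \eq{phase} yields
\[
f(w)-D(u^+)=f(w)-F^*+g(u^+)\leqslant400\lambda\ell R(5/6)^{k^*}\leqslant480\lambda\ell R/T .
\]
In phase $k$, both $\Psi$ and its total decrease in line~\ref{line:descent} are at most $P=2R+m_kg_k\leqslant242\lambda\ell R$, by \eq{increment}. By \eq{descent}, the phase makes at most $4m_k^2P^2/R^2$ descent steps. There are thus $\tilde O(T^2)$ steps in all, each of cost $O(rKN^2)$.
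\end{proof}

If $F$ is integer-valued, an error below $1$ suffices. An exact minimizer is then found with $\tilde O(R)$ discrete calls and evaluations per summand.

\paragraph{Comparison with constrained total variation.}
The bound of~\cite{kbp} after $T$ accelerated iterations is of order $\Delta\sqrt n/T$, where $\Delta^2=r\sum_{i,x}\delta_{ix}^2$ and $\delta_{ix}=F_i(\{x\})+F_i(V\setminus\{x\})-F_i(V)$. The function values that define $\Delta$ allow us to take $R=2\Delta\sqrt n$, as follows.

Let $b_i(x)=F_i(\{x\})$, $b=\sum_ib_i$ and $\delta_x=\sum_i\delta_{ix}$. The marginal values of $x$ for $F_i-b_i$ lie in $[-\delta_{ix},0]$. Hence $x$ is in every minimizer of $F$ if $b(x)<0$, and in none if $b(x)>\delta_x$. We fix these elements, which the oracles can enforce through large modular terms. On the remaining elements, the summands $F_i-b_i+b/r$ satisfy \eq{R} with $R=2\sum_x\delta_x\leqslant2\Delta\sqrt n$. Up to logarithms, Proposition~\ref{prop:main} thus recovers the guarantee of~\cite{kbp} with each constrained TV call replaced by one discrete call.

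\paragraph{Guarantees for the randomized variant.}
The variant of Section~\ref{sec:random} loses one more logarithm in the error.

\begin{proposition}
\label{prop:random}
The randomized variant satisfies the error bound $480\lambda\ell R/T$ in expectation with $\lambda=100L^2$, using at most $12T$ calls per summand. It uses $\tilde O(rn)$ memory and, with probability at least $9/10$, $\tilde O(rnT^2)$ operations outside the oracles.
\end{proposition}

\begin{proof}
We condition on the input of a phase. The coins of a round are drawn after the answers, so line~\ref{line:oracle} multiplies each term by $e^{-\beta\chi-\beta^2\chi^2}$ in conditional expectation. Thus \eq{increment} bounds the conditional expected change of $\Psi$, and \eq{psibound} and \eq{sigma} hold in expectation at the end of the phase. We consider two bad events at that time.
\begin{itemize}
\item[(a)] $\Psi>5T^2R$. By Markov's inequality, this has probability at most $1/T$.
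\item[(b)] Some $i,\beta,x,y$ have $\beta^2\rho_i(x,y)\leqslant1$ and $\omega_{i\beta}(x,y)=0$. For a fixed tuple, consider the coins of the first $\beta^{-2}$ rounds in which $\bar A_{it}$ separates $x$ and $y$, adding dummy coins if there are fewer such rounds. Each partition avoids refinement in all of them with probability $1/e$, independently of the others. The event thus has probability at most $rKN^2(1-1/e)^Q\leqslant rKN^2e^{-2L}\leqslant1/T$.
\end{itemize}
Suppose that neither occurs. With $\rho$ and $\zeta$ as before, choose $\beta\in\mathcal B$ with $\frac12\leqslant\beta\sqrt{\rho+4}\leqslant1$. Then $\omega_{i\beta}(x,y)\geqslant1/Q$, so $e^{\beta\zeta}\leqslant Q\Psi/c\leqslant e^{5L}$ and $\zeta\leqslant10L\sqrt{\rho+4}$. Hence $p$ is a $\lambda$-consensus.

On the bad events we use \eq{trivial} and $\sigma\geqslant0$, which adds at most $8R/T\leqslant8R/m$ to the expected error. As $16\leqslant8\lambda\ell$, \eq{phase} holds in expectation, and the induction in Proposition~\ref{prop:main} applies to $\E g_k$.

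To count operations, add to $\Psi$ its total decrease so far in line~\ref{line:descent}, as well as $g(u)+R/m$ for each oracle step remaining in the phase. The result is a non-negative supermartingale whose initial expectation is at most $242\lambda\ell R$. By the maximal inequality and a union bound, with probability at least $9/10$ it stays below $P=2420(k^*+1)\lambda\ell R$ in every phase. As before, there are then $\tilde O(T^2)$ descent steps, now of cost $\tilde O(rn)$ each.
\end{proof}

\section{Lower Bound}

We prove the lower bound for a \emph{parametric oracle}. Given $i$ and $v$, it returns the minimum and all minimizers of $F_i(A)-v(A)+\alpha|A|$, for all $\alpha\in\rb$ at once. This determines the TV solution $w$ through its level sets, and hence the dual certificate $v-w\in B(F_i)$~\cite[Chapter~8]{bach}. It also determines the constrained TV solution for every $\varepsilon$~\cite{kbp}.

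\begin{proposition}
\label{prop:lower}
For all integers $r\geqslant2$ and $T\geqslant1$, there are $n=O(rT^6\log(rT))$, $R>0$ and a distribution over instances satisfying \eq{R} with the following property. Any randomized algorithm that makes at most $rT$ parametric calls in total outputs a set $A$ with $\E[F(A)-F^*]\geqslant R/(1152\,T)$.
\end{proposition}

\begin{proof}
Let $k=6T$ and $b=\lceil c_0k^5\ln(rk)\rceil$, where $c_0$ is a large absolute constant. The ground set consists of $r'=\lfloor r/2\rfloor$ disjoint blocks of size $(2k+2)b\leqslant3kb$. Each block carries two summands, drawn independently of the other blocks. If $r$ is odd, the last summand is zero.

\emph{One block.} On a block $W$, draw a uniformly random chain $C_{-k}\subset\dots\subset C_k$ with $|C_j|=(j+k+1)b$. Define the costs
\[
\kappa(\varnothing)=\kappa(W)=0,\qquad\kappa(C_j)=-\frac b8\Big(1+\frac{j^2}{k^2}\Big).
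\]
Two families $\mathcal C_1$ and $\mathcal C_2$ both contain $\varnothing$, $C_0$ and $W$. In addition, $\mathcal C_1$ contains the $C_j$ with $j$ odd, and $\mathcal C_2$ those with $j$ even. For $A\subseteq W$, let
\[
F_i(A)=\min_{C\in\mathcal C_i}\big[\kappa(C)+|A\triangle C|\big],\qquad i=1,2 .
\]
For $C\subseteq C'$, one checks element by element that
\[
|(A\cap A')\triangle C|+|(A\cup A')\triangle C'|\leqslant|A\triangle C|+|A'\triangle C'| .
\]
As $\mathcal C_i$ is a chain, $F_i$ is submodular. It vanishes at $\varnothing$ and its marginal values lie in $[-1,1]$, so \eq{R} holds with $R=6r'kb$.

Distinct sets of the chain differ in at least $b$ elements, and $\kappa\geqslant-b/4$. Thus $F_1(A)+F_2(A)$ can be negative only if both minima are attained at $C_0$, in which case it equals $-b/4+2|A\triangle C_0|$. The minimum on the block is therefore $-b/4$, and any $A$ with $|A\triangle C_0|\geqslant b$ has error at least $b/4$.

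\emph{The oracle.} Let $v_\alpha$ be $v-\alpha1_W$ clipped to $[-1,1]$. Minimizing element by element, $\min_A[|A\triangle C|-v(A)+\alpha|A|]$ equals $-v_\alpha(C)$ plus a term that depends only on $v$ and $\alpha$. The answer is thus determined by the query and by the sets $C\in\mathcal C_i$ that minimize $\kappa(C)-v_\alpha(C)$.

\emph{An ideal game.} A block is in state $j$ if the sets $C_l$ with $|l|\geqslant j$ have been revealed. Every block starts in state $k$. A call to a block in state $j\geqslant1$ reveals $C_{\pm(j-1)}$. Every call is then answered as if the unrevealed sets were absent from $\mathcal C_i$. In this game, the unrevealed part of each chain is uniform given the past.

A call made in state $j\leqslant1$ is answered correctly. For $j\geqslant2$, choose $a\in\{j-1,j\}$ with $C_{\pm a}\in\mathcal C_i$. Given the past and the query, $\E v_\alpha(C_l)$ is affine in $l$ for $|l|\leqslant j$. Moreover, $\kappa(C_l)\geqslant\kappa(C_{\pm a})+b/(8k^2)$ for $|l|<a$. Suppose that
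\begin{equation}
|v_\alpha(C_l)-\E v_\alpha(C_l)|<\frac b{16k^2}\qquad\text{for all }|l|\leqslant j\text{ and }\alpha\in\rb .
\label{eq:conc}
\end{equation}
Then each unrevealed set is strictly worse than $C_a$ or $C_{-a}$, and the answer is correct.

The deviations in \eq{conc} are bounded, continuous and piecewise affine in $\alpha$. It suffices to check them at the at most $2|W|$ breakpoints $v(x)\pm1$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, a sum of at most $|W|$ samples from $[-1,1]$ deviates from its mean by $\epsilon$ or more with probability at most $2e^{-\epsilon^2/(2|W|)}$. Hence some call is answered incorrectly with probability at most
\[
rT\cdot6kb\cdot(2k+1)\cdot2e^{-b/(1536k^5)}\leqslant\frac18
\]
for $c_0$ large enough. Outside this event, the real and ideal games coincide.

\emph{The output.} Since $rT\leqslant r'k/2$, at least half of the blocks receive fewer than $k$ calls, and so end the ideal game in a state $j\geqslant1$. In such a block, replacing $C_0\setminus C_{-j}$ by its complement in $C_j\setminus C_{-j}$ preserves the conditional law of $C_0$ and changes $2jb\geqslant2b$ elements. The output on this block is thus at distance at least $b$ from $C_0$ with probability at least $\frac12$. The expected fraction of blocks with error at least $b/4$ is then at least $\frac14$ in the ideal game, and at least $\frac18$ in the real one. The expected error is at least $r'b/32=R/(192k)=R/(1152\,T)$.
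\end{proof}

As $n$ is polynomial in $r$ and $T$ here, Propositions~\ref{prop:main} and~\ref{prop:lower} differ by a factor $O(\log^2(rT))$.

\section{Conclusion}

We have shown that discrete oracles alone give the rate $\tilde O(R/T)$ for decomposable SFM, and that TV oracles cannot improve this rate by more than logarithmic factors. The result concerns the number of oracle calls. Our constants are large, the work outside the oracles is quadratic in $T$, and we have not run experiments. It remains open whether this work can be reduced to $\tilde O(rnT)$, and whether any dependence on $n$ is necessary in the rate.

\end{document}
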